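# The Exact Error Floor of Convex Optimization with Quantized Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low-precision training, losses and gradients are evaluated only at weights on a fixed grid, while the optimizer keeps an accurate copy of the iterate. Existing guarantees for such methods stall at an error floor set by the mesh of the grid. We determine the smallest floor that any algorithm can reach, up to factors that depend only on the order of smoothness. The result covers convex and strongly-convex objectives, every integer order of smoothness $\beta\ge3$, every dimension, and every query budget above a polynomial threshold. The upper bounds rest on a signed rounding scheme that reproduces polynomials, uses one query, and has a weight that does not grow with the dimension. For strongly-convex objectives and mesh $\Delta$, it brings the floor down to order $\Delta^{2\beta-2}$. The matching lower bound holds even if the oracle returns all derivatives exactly. It shows that, in high dimension, the floor of unlimited querying can be reached only with exponentially many queries.

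## 1. Introduction

Large models are commonly trained by running the forward and backward passes on rounded weights. The standard method, known as BinaryConnect (Courbariaux et al., 2015), stores an accurate iterate, rounds it to a grid, and updates it with the stochastic gradient computed at the rounded point. Li et al. (2017) showed that this method converges to the exact minimizer of a quadratic function. For other convex functions, their bounds stop at a floor proportional to the mesh.

These bounds leave a basic question open: which part of the floor is due to the algorithm, and which part is forced by the grid? Since quadratics have no floor, the answer must depend on higher derivatives. In this paper we answer the question with matching upper and lower bounds.

We consider a convex function $f:\mathbb R^d\to\mathbb R$ with a minimizer $x_*$ in the Euclidean ball $K$ of radius $B$ centered at the origin. The grid is $\Delta\mathbb Z^d$, and
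$$r=\Delta\sqrt d$$
is the diameter of one cell. The protocol is as follows.

- *Queries.* The algorithm, which may be randomized and adaptive, selects at most $N$ points of $\Delta\mathbb Z^d$.
- *Feedback.* At a point $z$, it receives unbiased estimates $\hat f(z)$ and $\hat g(z)$ of $f(z)$ and $f'(z)$, with $\mathbb E|\hat f(z)-f(z)|^2\le\sigma_0^2$ and $\mathbb E\|\hat g(z)-f'(z)\|^2\le\sigma^2$. They are drawn afresh at each call, from a law that depends only on $z$.
- *Output.* The algorithm returns any $\hat x\in\mathbb R^d$. Its error is $\mathbb Ef(\hat x)-f(x_*)$.

Suppose that the Hessian of $f$ lies between $\mu I$ and $LI$, and that its $\beta$-th derivative is bounded by $M$. We prove that, once $N$ exceeds a polynomial in the parameters, the minimax error is of the exact order
$$
\mathcal E_N=\min\Big\{Lr^2,\quad MBr^{\beta-1},\quad \frac{M^2r^{2\beta-2}}{\mu},\quad Mr^\beta\Big(1+\frac d{\log N}\Big)\Big\}. \tag{1}
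$$
The constants depend on $\beta$ alone. Table 1 lists the method that attains each term.

| Floor | Method | Result |
|---|---|---|
| $Lr^2$ | stochastic rounding and gradient descent | Proposition 3 |
| $MBr^{\beta-1}$ | signed rounding and gradient descent | Proposition 3 |
| $M^2r^{2\beta-2}/\mu$ | signed rounding and gradient descent | Proposition 4 |
| $Mr^\beta(1+d/\log N)$ | signed rounding and a random walk | Proposition 5 |
| minimum of the four | lower bound for all algorithms | Proposition 7 |

*Table 1: The four regimes of the error floor.*

### 1.1. Smoothness assumption

We fix an integer $\beta\ge3$ and numbers $L,M>0$ and $\mu\ge0$. Derivatives are measured in the operator norm of multilinear forms on Euclidean space. The class $\mathcal F$ consists of the $C^\beta$ functions that have a minimizer in $K$ and satisfy
$$
\mu I\preccurlyeq f''(x)\preccurlyeq LI,\qquad \|f^{(\beta)}(x)\|\le M\qquad\text{for all }x\in\mathbb R^d .
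$$
The plain convex case is $\mu=0$, with the convention $1/0=\infty$. We assume throughout that $r\le B$, $2\mu\le L$ and $N\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $\beta$ and may change from line to line. We also set
$$
\mathcal E_\infty=\min\Big\{Lr^2,\ Mr^\beta,\ \frac{M^2r^{2\beta-2}}\mu\Big\},\qquad P=d+\frac{LB^2+\sigma B+\sigma_0}{\mathcal E_\infty}.
$$
Since $r\le B$, the quantity $\mathcal E_N$ decreases to $\mathcal E_\infty$ as $N\to\infty$. "Polynomially many queries" means polynomially many in $P$.

**Example: logistic regression.** Let $f(x)=\mathbb E_a\log(1+e^{-a^\top x})+\frac\mu2\|x\|^2$ with $\|a\|\le R$. The derivative bounds then hold for every $\beta$, with $L=2\mu+R^2/4$ and $M=CR^\beta$.

### 1.2. Related work

The closest work is that of Li et al. (2017). Their floor for BinaryConnect is of order $LBr$ for smooth convex functions. For strongly-convex functions with a Lipschitz Hessian, it is still linear in $r$. Yang et al. (2019) average low-precision iterates in high precision and reach a squared distance of order $r^2$ from the minimizer of a strongly-convex function. The first term of (1) is essentially known, because a gradient taken at a shifted point is an inexact oracle in the sense of Devolder et al. (2014).

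Other studies concern compressed iterates (Khaled and Richtárik, 2019), the smoothing effect of randomized rounding (arXiv:2510.08757), stochastic rounding on quadratics (arXiv:2612.06845), and straight-through gradient descent (arXiv:2612.41547). These papers analyze particular algorithms. We are not aware of an earlier floor that improves with every order of smoothness, or of a matching lower bound for all algorithms. Methods that recenter and rescale the grid (De Sa et al., 2018) fall outside our protocol.

Signed kernels that cancel Taylor terms go back, in stochastic optimization, to Polyak and Tsybakov (1990). Bach and Perchet (2016) place the signed weight on a single scalar, the radius of a spherical perturbation, so that its size is free of the dimension. We use the same device. Their perturbations do not land on a grid, and we replace them with non-subtractive dither (Gray and Stockham, 1993; Wannamaker et al., 2000) combined with Richardson extrapolation.

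The last term of (1) is related to the minimization of approximately convex functions. Our random walk follows Applegate and Kannan (1991) and Belloni et al. (2015). Lower bounds for that problem hide a random direction by concentration of measure (Singer and Vondrák, 2015; Risteski and Li, 2016), and so does ours. In those works, the oracle may report the values of a non-convex perturbation. Here every answer must be exact for one globally convex and smooth function, which calls for a different construction.

## 2. Rounding Lemma

We want a random grid point $Z$ and a random weight $W$ such that $\mathbb E[Wp(Z)]=p(x)$ for every polynomial $p$ of degree less than $\beta$. When $x$ is off the grid, the choice $p(z)=\|z-x\|^2$ shows that $W$ must take negative values. A product of $d$ one-dimensional signed rules would work, but its weight can be exponential in $d$. We avoid this by randomizing each coordinate with nonnegative probabilities and introducing the sign only once.

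**Repeated dithering.** Let $\operatorname{round}(x)=\Delta\lfloor x/\Delta+1/2\rfloor$, applied coordinatewise. Let $U_1,U_2,\dots$ be independent and uniform on $[-1/2,1/2]^d$, and put $S_k=U_1+\dots+U_k$. For $k\ge1$, define
$$Z_k(x)=\operatorname{round}(x+\Delta S_{k-1}).$$
Thus $Z_1$ is rounding to the nearest point, and $Z_2$ is the usual stochastic rounding. A classical fact of dither theory, reproved in Appendix A.1, is that $Z_k(x)$ and $x+\Delta S_k$ have the same moments up to order $k-1$.

**Extrapolation.** The moments of $S_k$ are polynomials in $k$, so they can be extrapolated to $k=0$. Set
$$q=\lceil\beta/2\rceil,\qquad\kappa=2^q-1,\qquad\nu=\beta q/2 .$$
Draw $J\in\{1,\dots,q\}$ with $\mathbb P(J=j)=\binom qj/\kappa$, independently of the $U_i$. The *signed rounding* of $x$ is the pair
$$Z=Z_{\beta J}(x),\qquad W=(-1)^{J-1}\kappa .$$

**Lemma 1.** *For every $x\in\mathbb R^d$, signed rounding satisfies $\|Z-x\|_\infty\le\nu\Delta$, and $\mathbb E[Wp(Z)]=p(x)$ for all polynomials $p$ of degree at most $\beta-1$. For $f\in\mathcal F$,*
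$$
\big|\mathbb E[Wf(Z)]-f(x)\big|\le\delta:=\kappa M(\nu r)^\beta,\qquad
\big\|\mathbb E[Wf'(Z)]-f'(x)\big\|\le\epsilon:=\kappa M(\nu r)^{\beta-1}.
$$

For $\beta=4$, the rule uses $Z_4(x)$ with weight $3$ two times out of three, and $Z_8(x)$ with weight $-3$ otherwise.

**Non-uniform grids.** Floating-point formats are not equally spaced. The next lemma, proved in Appendix A.2, covers them.

**Lemma 2.** *Consider a product grid in which consecutive values of each coordinate are at most $\Delta$ apart. There is a rounding to this grid that satisfies Lemma 1 with the same $W$ and with $\nu=8\beta^4\sqrt q$.*

All our upper bounds therefore extend to such grids. Only grid points within $\ell_\infty$-distance $\nu\Delta$ of $K$ are ever used.

## 3. Gradient Methods

Starting from $x_0=0$, we iterate
$$
x_n=\Pi_K\big(x_{n-1}-\gamma_nW^{(n)}\hat g(Z^{(n)})\big), \tag{2}
$$
where $\Pi_K$ is the projection onto $K$ and $(Z^{(n)},W^{(n)})$ is a fresh rounding of $x_{n-1}$. Stochastic rounding corresponds to $Z^{(n)}=Z_2(x_{n-1})$ and $W^{(n)}=1$. Each step makes one query and ignores the function value. We write
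$$V=\kappa^2(\sigma^2+2\nu^2L^2r^2).$$
The proofs for this section are in Appendix B.

### 3.1. Convex mappings

**Proposition 3 (Convex).** *Let $f\in\mathcal F$. Run (2) with $\gamma_n=\min\{1/(4\kappa^2L),\,B/\sqrt{VN}\}$, and let $\bar x$ be the average of $x_0,\dots,x_{N-1}$. Then*
$$
\mathbb Ef(\bar x)-f(x_*)\le\frac{4\kappa^2LB^2}N+2B\sqrt{\frac VN}+
\begin{cases}Lr^2/2&\text{with stochastic rounding,}\\ 4\epsilon B&\text{with signed rounding.}\end{cases}
$$

Some comments are in order.

- **When signs are needed.** Stochastic rounding reproduces affine functions. For $\beta=3$ its gradient bias is therefore at most $Mr^2/8$, and it also satisfies the bounds stated for signed rounding in this section. Further smoothness does not reduce this bias. In dimension one, its expected gradient is the piecewise affine interpolant of $f'$, whose error at the middle of a cell is about $f'''\Delta^2/8$.
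- **Logistic regression.** Given $J$, the coordinates of $Z-x$ are independent, centered and bounded by $\nu\Delta$. Hence $\mathbb E|a^\top(Z-x)|^{\beta-1}\le C(R\Delta)^{\beta-1}$. Expanding the scalar loss then allows $\epsilon=CR(R\Delta)^{\beta-1}$, with no dependence on $d$.

### 3.2. Strongly-convex mappings

Under strong convexity, the bias enters the bound through its square.

**Proposition 4 (Strongly-convex).** *Let $f\in\mathcal F$ with $\mu>0$, and put $n_0=16\kappa^2L/\mu$. Run (2) with signed rounding and $\gamma_n=4/(\mu(n+n_0+1))$. Let $\hat x$ be the average of $x_{n-1}$, $1\le n\le N$, with weights proportional to $n+n_0$. Then*
$$
\mathbb Ef(\hat x)-f(x_*)\le\frac{\mu n_0^2B^2}{N^2}+\frac{8V}{\mu N}+\frac{2\epsilon^2}\mu .
$$

When $\sigma\ge Lr$, the middle term is $O(\sigma^2/(\mu N))$, the usual rate without quantization. To reach an error $\varepsilon$ with the other parameters fixed, a mesh of order $\varepsilon^{1/(2\beta-2)}$ is enough. A floor of order $r^2$ would require a mesh of order $\varepsilon^{1/2}$.

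## 4. A Refined Upper Bound and Matching Lower Bounds

The floor $4\epsilon B$ arises because a gradient bias accumulates over a distance $B$. The bias of function values is only $\delta=\nu r\epsilon$, and it does not accumulate. A Metropolis walk on the estimated values exploits this, at a price that depends on the dimension (see Appendix C).

**Proposition 5 (Using function values).** *For every $t\ge1$, there is an algorithm that makes at most $Ce^{39t}P^9$ queries and has error at most $16\delta+2\delta d/t$ on every $f\in\mathcal F$.*

We now turn to lower bounds, proved in Appendix D. They hold for an *exact local oracle*, which reveals the germ of $f$ at the queried grid point, and in particular all its derivatives. The first one places a bump inside a ball that contains no grid point.

**Proposition 6 (Any number of queries).** *Every algorithm has error at least $c\,\mathcal E_\infty$ on some $f\in\mathcal F$.*

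This leaves a gap that can be as large as a factor $\min\{B/r,\,d/\log N\}$. The next result closes it.

**Proposition 7 (Limited number of queries).** *Every algorithm that makes at most $N$ queries has error at least $c\,\mathcal E_N$ on some $f\in\mathcal F$.*

The construction can be described as follows. Split the variables into two halves $(x,y)$, center $y$ at the middle of a cell, and rescale so that $r$ and $M$ are of order one. The cylinder $\|y\|<1$ then contains no grid point. Along a random direction $w$ inside this cylinder, we dig a valley of unit slope and length $\ell$.

A valley of depth $\ell$ cannot be smoothly confined to the cylinder, so it must be visible at some grid points. We arrange for it to be visible only where $|w^\top x|\gtrsim\|x\|/\sqrt\ell$. A fixed query falls in this region with probability $e^{-\Omega(d/\ell)}$. The main work is to keep the function convex, with Hessian $O(\ell)$ and $\beta$-th derivative $O(1)$. The same family then matches all four terms of (1).

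Combining the bounds gives the main result.

**Theorem 8 (Minimax floor).** *Let $\mathcal R_N$ be the infimum, over algorithms that make at most $N$ queries, of the worst-case error over $f\in\mathcal F$ and over admissible oracles. Then $\mathcal R_N\ge c\,\mathcal E_N$ for all $N\ge2$, and $\mathcal R_N\le C\,\mathcal E_N$ for all $N\ge CP^{18}$.*

*Proof.* The lower bound is Proposition 7, since a noiseless oracle is admissible. For the upper bound, we run the method that corresponds to the smallest term of (1).

When $N\ge P^2$, the first two terms in Proposition 3 are at most $C\mathcal E_\infty$. Next, $\epsilon B\ge\mathcal E_\infty$ gives $LB+\sigma\le P\epsilon$, so the first two terms in Proposition 4 are at most $C\epsilon^2/\mu$. Finally, take $t=(\log N)/78$ in Proposition 5. If $N\ge CP^{18}$ with $C$ large enough, then $t\ge1$ and the number of queries, of order $\sqrt N P^9$, is at most $N$. ∎

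The theorem has two consequences.

- **Gradient descent is optimal in high dimension.** If $d\ge(B/r)\log N$, the last term of (1) can be dropped, and recursion (2) attains the optimal floor as soon as $N\geq P^2$. When each coordinate of $x_*$ is at most $2^b\Delta$ in magnitude, we may take $B/r=2^b$. The condition then reads $d\ge2^b\log N$.
- **Information and queries give different floors.** Take $\mu=0$, $B\ge dr$ and $L\ge dMr^{\beta-2}$. The values of $f$ on the grid determine a point with error $O(Mr^\beta)$. Finding such a point requires $e^{\Omega(d)}$ queries, even without noise.

## 5. Conclusion

We have determined the error floor of convex optimization on a fixed grid, as a function of the mesh, the dimension, the smoothness and the number of queries. In high dimension it is attained by stochastic gradient descent after a change in the rounding rule.

Several questions remain. (a) We have not optimized the threshold $CP^{18}$, and we do not identify the minimax error below it. (b) Our constants grow quickly with $\beta$, and a sharp floor for analytic functions would require tracking them more closely. (c) The output is kept in high precision. Competing with the best grid point while returning a grid point is a different, combinatorial problem.

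## Appendix A. Proof of the Rounding Lemmas

### A.1. Proof of Lemma 1

**Moments of the dither.** We first show that
$$
\mathbb Ep(Z_k(x))=\mathbb Ep(x+\Delta S_k)\qquad\text{whenever }\deg p\le k-1. \tag{3}
$$
The coordinates are independent, so it suffices to treat $d=1$. We may also take $\Delta=1$.

Let $h_{k,p}(x)=\mathbb Ep(Z_k(x))$. We claim that $h_{k,p}$ is a polynomial when $\deg p\le k-1$. This is clear for $k=1$. For $k\ge2$,
$$h_{k,p}(x)=\int_{x-1/2}^{x+1/2}h_{k-1,p}(t)\,dt .$$
Since $Z_{k-1}(t+1)=Z_{k-1}(t)+1$, this absolutely continuous function has derivative $h_{k-1,\tilde p}(x-1/2)$ almost everywhere, where $\tilde p(t)=p(t+1)-p(t)$. The degree of $\tilde p$ is at most $k-2$, so the claim follows by induction.

For $j\le k-1$, the function $x\mapsto\mathbb E(Z_k(x)-x)^j$ is thus a polynomial. It is also $1$-periodic, hence constant. To find the constant, take $x$ uniform on $[0,1]$. Given $S_{k-1}$, the error made in rounding $x+S_{k-1}$ is then uniform on $[-1/2,1/2]$. So $Z_k(x)-x$ has the law of $S_k$, which proves (3).

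**Extrapolation.** Define the operator $Dp(x)=\mathbb Ep(x+\Delta U_1)-p(x)$. Because $U_1$ is centered, $D$ lowers the total degree by at least two. Hence $D^qp=0$ when $\deg p\le\beta-1$, and
$$
\mathbb Ep(x+\Delta S_k)=(I+D)^kp(x)=\sum_{i=0}^{q-1}\binom kiD^ip(x).
$$
The right side is a polynomial $H(k)$ of degree less than $q$, with $H(0)=p(x)$. Its $q$-th finite difference with step $\beta$ vanishes. Together with (3), this gives
$$
\mathbb E[Wp(Z)]=\sum_{j=1}^q(-1)^{j-1}\binom qjH(\beta j)=H(0)=p(x).
$$

**Bias.** We have $\|Z_k(x)-x\|_\infty\le k\Delta/2$ and $k\le\beta q$. Therefore $\|Z-x\|_\infty\le\nu\Delta$ and $\|Z-x\|\le\nu r$. Let $p$ be the Taylor polynomial of $f$ at $x$ of degree $\beta-1$. Then
$$|f(Z)-p(Z)|\le M(\nu r)^\beta,\qquad\|f'(Z)-p'(Z)\|\le M(\nu r)^{\beta-1}.$$
Both $p$ and the coordinates of $p'$ are reproduced exactly, and $|W|=\kappa$. The two bounds follow. ∎

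### A.2. Proof of Lemma 2

Let $h\ge8\beta^4\Delta$, and consider one coordinate and an interval of half-width $h$. We claim that some probability distribution on the grid points of this interval has the same first $\beta-1$ moments as the uniform distribution on the interval.

Rescale the interval to $[-1,1]$. Each of its points is then within $1/(8\beta^4)$ of one of its grid points. If the claim fails, the separating hyperplane theorem gives a polynomial $p$ of degree less than $\beta$ that is nonnegative at these grid points and has negative mean on $[-1,1]$. Normalize it so that $\max_{[-1,1]}|p|=1$.

Markov's inequality for polynomials gives $|p'|\le\beta^2$ on $[-1,1]$, so $p\ge-1/(8\beta^2)$ there. Hence $p$ takes the value $1$, and the slope bound gives $\int_{-1}^1\max(p,0)\ge1/(2\beta^2)$. The mean of $p$ is therefore at least $1/(4\beta^2)-1/(8\beta^2)>0$, a contradiction.

Given $J=j$, draw the coordinates of $Z$ independently from these distributions, on intervals centered at the coordinates of $x$ with half-width $h_j=8\beta^4\Delta\sqrt j$. For $\deg p\le\beta-1$, we get $\mathbb E[p(Z)\mid J=j]=\mathbb Ep(x+2h_jU_1)$. By symmetry of $U_1$, this is a polynomial in $j$ of degree less than $q$, equal to $p(x)$ at $j=0$. The extrapolation and the bias bounds then follow as in Appendix A.1. ∎

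## Appendix B. Proof of the Propositions on Gradient Methods

Put $e_n=\mathbb Ef(x_n)-f(x_*)$ and $D_n=\mathbb E\|x_n-x_*\|^2$. Let $\bar g(x)=\mathbb E[Wf'(Z)]$, where $(Z,W)$ is the rounding of $x$.

Both roundings satisfy $|W|\le\kappa$ and $\|Z-x\|\le\nu r$. Using $\|f'(x)\|^2\le2L(f(x)-f(x_*))$, we obtain
$$
\mathbb E\|W\hat g(Z)\|^2\le\kappa^2\big(\sigma^2+2\|f'(x)\|^2+2\nu^2L^2r^2\big)\le4\kappa^2L\big(f(x)-f(x_*)\big)+V .
$$
Projection onto $K$ does not increase the distance to $x_*$. So, for $\gamma_n\le1/(4\kappa^2L)$,
$$
D_n\le D_{n-1}-2\gamma_n\mathbb E\big[\bar g(x_{n-1})^\top(x_{n-1}-x_*)\big]+\gamma_ne_{n-1}+\gamma_n^2V. \tag{4}
$$

### B.1. Proof of Proposition 3

Stochastic rounding satisfies $\mathbb EZ=x$ and $\mathbb E\|Z-x\|^2\le r^2/4$. By convexity and Jensen's inequality,
$$
\bar g(x)^\top(x-x_*)=\mathbb E\big[f'(Z)^\top(Z-x_*)\big]+\mathbb E\big[(f'(Z)-f'(x))^\top(x-Z)\big]\ge f(x)-f(x_*)-\frac{Lr^2}4 .
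$$
For signed rounding and $x\in K$, Lemma 1 gives the same lower bound with $2\epsilon B$ in place of $Lr^2/4$. Let $\zeta$ denote the relevant one of these two numbers. With the constant step $\gamma$, (4) becomes
$$e_{n-1}\le\frac{D_{n-1}-D_n}\gamma+\gamma V+2\zeta .$$
Averaging over $n$ bounds the error of $\bar x$ by $B^2/(\gamma N)+\gamma V+2\zeta$. Substituting the value of $\gamma$ completes the proof. ∎

### B.2. Proof of Proposition 4

By Lemma 1 and strong convexity,
$$
\begin{aligned}
\bar g(x)^\top(x-x_*)&\ge f(x)-f(x_*)+\frac\mu2\|x-x_*\|^2-\epsilon\|x-x_*\|\\
&\ge f(x)-f(x_*)+\frac\mu4\|x-x_*\|^2-\frac{\epsilon^2}\mu .
\end{aligned}
$$
The choice of $n_0$ ensures that $\gamma_n\le1/(4\kappa^2L)$. Insert the last bound into (4) and multiply by $a_n/\gamma_n$, where $a_n=n+n_0$. This gives
$$
a_ne_{n-1}\le\frac\mu4\big(a_{n-1}a_nD_{n-1}-a_na_{n+1}D_n\big)+\frac{4V}\mu+a_n\frac{2\epsilon^2}\mu .
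$$
The first term on the right telescopes, and its sum is at most $\mu n_0^2B^2/2$. We sum over $n$, divide by $\sum_na_n\ge N^2/2$, and use the convexity of $f$. ∎

## Appendix C. Proof of Proposition 5

We use two results of Lovász and Simonovits (1993).

- *Isoperimetry.* Let $\pi$ be a log-concave distribution on a convex body of diameter $2B$. If the body is partitioned into measurable sets $A_1,A_2,A_3$ with $\operatorname{dist}(A_1,A_2)\ge\varrho$, then $\pi(A_3)\ge(\varrho/B)\min\{\pi(A_1),\pi(A_2)\}$.
- *Mixing.* Consider a lazy reversible chain with conductance at least $\Phi$, whose initial law has density at most $H$ with respect to the stationary law. After $n$ steps, its total variation distance to the stationary law is at most $\sqrt H(1-\Phi^2/2)^n$.

On $K$, the function $f$ is $G$-Lipschitz with $G=2LB$, and $f-f(x_*)\le2LB^2$. Since $\delta\ge\mathcal E_\infty$, we also have $LB^2+\sigma_0\le P\delta$.

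**A table of approximate values.** Let $\mathcal N\subset K$ be a $(\delta/G)$-net of $K$ with at most $(1+2GB/\delta)^d\le(5P)^d$ points. Let $z_0$ be a grid point nearest to the origin. For $x\in\mathcal N$ with signed rounding $(Z,W)$, consider the variable $W(\hat f(Z)-\hat f(z_0))$. Since $\mathbb EW=1$, its mean is within $\delta$ of $f(x)-f(z_0)$. Its variance is at most $C(\sigma_0^2+L^2B^4)\le CP^2\delta^2$.

A median of means with $CP^2\log(2P|\mathcal N|)\le CP^4$ queries estimates this mean within $\delta$, except with probability $1/(P|\mathcal N|)$. For $x\in K$, let $\tilde f(x)$ be the estimate at the nearest point of $\mathcal N$. With probability at least $1-1/P$,
$$
\sup_{x\in K}\big|\tilde f(x)-f(x)+f(z_0)\big|\le3\delta. \tag{5}
$$
The algorithm computes an entry of this table only when it is first needed, and then stores it. Its output has the same law as if the whole table had been drawn in advance. We may therefore fix a table that satisfies (5).

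**The walk.** Let $T=\delta/t$ and $h=\min\{T/G,\ B/(4d)\}$. Start from the uniform distribution on $K$. From $x$, stay in place with probability $1/2$. Otherwise, propose $x'$ uniformly in the ball of radius $h$ around $x$. Reject it if $x'\notin K$, and otherwise accept it with probability $\min\{1,e^{(\tilde f(x)-\tilde f(x'))/T}\}$. The output is the last state.

This chain is reversible for $\tilde\pi\propto e^{-\tilde f/T}$ on $K$. Let $\pi\propto e^{-f/T}$ on $K$, which is log-concave. By (5), we have $e^{-6t}\le d\tilde\pi/d\pi\le e^{6t}$. Moreover, every proposal in $K$ is accepted with probability at least $e^{-1-6t}$.

**Conductance.** Let $\varrho=h/(4d)$, and take $x,x'\in K$ with $\|x-x'\|\le\varrho$. Consider the set
$$\big\{(1-\varrho/B)x+u:\ \|u\|\le h-2\varrho,\ u^\top x\le0\big\}.$$
It lies in $K$, because $(B-\varrho)^2+h^2\le B^2$. It lies within distance $h$ of both $x$ and $x'$. Its volume is at least $\frac12(1-\frac1{2d})^d\ge\frac14$ times that of a proposal ball. The transition laws from $x$ and $x'$ therefore dominate a common measure of mass $\alpha=e^{-1-6t}/8$.

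Take $A\subset K$ with $\tilde\pi(A)\le1/2$. Let $A_1\subset A$ and $A_2\subset K\setminus A$ consist of the points from which the chain changes side with probability less than $\alpha/2$. Let $A_3$ be the rest of $K$. Then $\operatorname{dist}(A_1,A_2)\ge\varrho$. By reversibility, the stationary flow out of $A$ is at least $\alpha\tilde\pi(A_3)/4$.

If $A_1$ or $A_2$ carries less than half of the $\tilde\pi$-mass of its side, then $\tilde\pi(A_3)\ge\tilde\pi(A)/2$. Otherwise, isoperimetry for $\pi$ gives $\tilde\pi(A_3)\ge e^{-12t}(\varrho/B)\tilde\pi(A)/2$. Since $\varrho/B\ge c/(tP^2)$, the conductance is at least $ce^{-19t}/P^2$.

The initial density with respect to $\tilde\pi$ is at most $e^{(2LB^2+6\delta)/T}\le e^{8tP}$. After $Ce^{39t}P^5$ steps, the total variation distance to $\tilde\pi$ is thus at most $1/P$. Each step costs at most $CP^4$ queries.

**Error.** The change of variables $x\mapsto(x+x_*)/2$ and convexity give
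$$\int_Ke^{-(f-f(x_*))/T}\ge2^{-d}\int_Ke^{-(f-f(x_*))/(2T)} .$$
Hence $\mathbb E_{\tilde\pi}\,e^{(f-f(x_*))/(2T)}\le e^{6t}2^d$. By Jensen's inequality,
$$\mathbb E_{\tilde\pi}f-f(x_*)\le2T(6t+d\log2)\le12\delta+2\delta d/t .$$
The failure of (5) and the distance to stationarity together add at most $(2/P)\cdot2LB^2\le4\delta$. ∎

## Appendix D. Proof of the Lower Bounds

Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. In any dimension, define
$$
\chi(x)=1-\theta(\|x\|^2),\qquad\eta(x)=\frac12\int_0^{\|x\|^2}\theta(4t)\,dt .
$$
The cutoff $\chi$ equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge\sqrt2$. The function $\eta$ is convex and nonnegative, vanishes for $\|x\|\le1/2$, and has Hessian $I$ for $\|x\|^2\ge1/2$.

By the chain rule, a fixed smooth function of a scalar and of a squared norm has derivatives that are bounded on bounded sets, independently of the dimension. In particular, the derivatives of $\chi$ of orders $0$ to $\beta$, and those of $\eta$ of orders $2$ to $\beta$, are bounded by $C$ everywhere. Throughout this appendix, $\rho=r/4$.

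### D.1. Proof of Proposition 6

Let $b(z)=z_1\chi(z)$, and let $C_0\ge1$ bound $\|b''\|$ and $\|b^{(\beta)}\|$. The point $o=(\Delta/2,\dots,\Delta/2)$ is at distance $2\rho$ from the grid. Define
$$
\tau=\frac{\min\{M\rho^\beta,\,L\rho^2/4\}}{C_0},\qquad\lambda=\mu+\frac{C_0\tau}{\rho^2},\qquad
f_\pm(z)=\frac\lambda2\|z-o\|^2\pm\tau\,b\Big(\frac{z-o}\rho\Big).
$$
The Hessians of $f_\pm$ lie between $\mu I$ and $(\mu+L/2)I\preccurlyeq LI$, and $\|f_\pm^{(\beta)}\|\le M$. Since $\tau/(\lambda\rho)\le\rho$, the gradient of $f_\pm$ vanishes at the point obtained from $o$ by shifting the first coordinate by $\mp\tau/(\lambda\rho)$. This point has norm at most $r\le B$. Thus $f_\pm\in\mathcal F$, and both functions have minimum value $-\tau^2/(2\lambda\rho^2)$.

The two functions coincide near every grid point, so the output has the same law under both. Since $f_++f_-\ge0$, the average of the two errors is at least
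$$
\frac{\tau^2}{2\lambda\rho^2}\ge\frac14\min\Big\{\frac{\tau^2}{\mu\rho^2},\ \frac\tau{C_0}\Big\}\ge c\,\mathcal E_\infty ,
$$
where the last step uses $L\ge\mu$. ∎

### D.2. A hidden valley

**Lemma 9.** *There are constants $A,C_1\ge1$, depending only on $\beta$, with the following property. Let $\ell\ge1$ and $\Lambda=A\ell$. On $\mathbb R^{d_1}\times\mathbb R^{d_2}$, define*
$$F_0(x,y)=\tfrac12\|x\|^2+\tfrac\Lambda2\|y\|^2+\Lambda\ell^2\eta(x/\ell).$$
*For every unit vector $w\in\mathbb R^{d_1}$, there is a $C^\infty$ function $F_w$ such that:*

1. *$\frac1{2\ell}I\preccurlyeq F_w''\preccurlyeq C_1\ell I$ and $\|F_w^{(\beta)}\|\le C_1$ everywhere.*
2. *$F_w=F_0$ near every point with $\|y\|\ge1$ and $(w^\top x)^2\le\|x\|^2/(\Lambda+1)$.*
3. *$F_w(x,y)\ge0$ whenever $w^\top x\le0$.*
4. *$\min F_w\le-\ell/2$, and the minimizer has $y=0$ and $\|x\|\le2\ell$.*

*Proof.* Until $A$ is chosen in Step 3, no constant $C$ depends on $A$.

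**Step 1: construction.** We use the coordinates
$$
s=w^\top x,\qquad Y=\Big(y,\ \frac{x-sw}{\sqrt\Lambda}\Big).
$$
The linear map $(x,y)\mapsto(s,Y)$ has norm at most one, and
$$
\tfrac12\|x\|^2+\tfrac\Lambda2\|y\|^2=\tfrac12s^2+\tfrac\Lambda2\|Y\|^2. \tag{6}
$$
Put
$$
m=\sqrt{1+\|Y\|^2},\qquad\omega=9\big(1-\theta(4\|Y\|^2)\big),\qquad Q=4+74\|Y\|^2 ,
$$
and write $\Theta=\theta(|s|/m)$ and $\Theta'=\theta'(|s|/m)$. We prescribe the slope in the direction $w$ by interpolating between two profiles:
$$
v_{\rm in}=s-\omega,\qquad v_{\rm out}=-9+\operatorname{sign}(s)\Big(1+\frac{|s|}\ell\Big)Q,\qquad v=(1-\Theta)v_{\rm in}+\Theta v_{\rm out}.
$$
The function $v$ is smooth, because $\Theta=0$ for $|s|\le1$. Finally, set
$$
u(s,Y)=\int_0^sv(t,Y)\,dt,\qquad\psi=u-\tfrac12s^2,\qquad F_w=F_0+\chi(x/\ell)\,\psi(s,Y).
$$
Because of the cutoff, only the region $|s|\le2\ell$ matters. All estimates on $v$ and $\psi$ below refer to this region.

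**Step 2: derivative bounds.** We have
$$\partial_s\psi=-(1-\Theta)\omega+\Theta\,(v_{\rm out}-s).$$
The first term is supported in $\{\|Y\|\le1,\ |s|\le3\}$ and has bounded derivatives. The second is supported in $\{m\le|s|\}$. For each sign of $s$, the function $v_{\rm out}-s$ is a cubic polynomial, and its $j$-th derivative is at most $C|s|^{2-j}$ when $m\le|s|\le2\ell$.

The function $\Theta$ is the restriction to $t=1$ of $\theta(|s|/\sqrt{t^2+\|Y\|^2})$. The latter is homogeneous of degree zero in $(s,t,Y)$ and extends smoothly to all nonzero $(s,t,Y)$. So the $j$-th derivative of $\Theta$ in $(s,Y)$ is at most $C(1+|s|)^{-j}$. By Leibniz's rule, for $0\le j\le\beta$,
$$
\|(\partial_s\psi)^{(j)}\|\le C(1+|s|)^{2-j}\,\mathbf 1\{m\le2(1+|s|)\}. \tag{7}
$$
We claim that
$$
\|\psi^{(j)}\|\le C\ell^{\max(3-j,\,0)},\qquad0\le j\le\beta. \tag{8}
$$
For partial derivatives that involve $s$, this follows directly from (7). A derivative of order $j$ in $Y$ alone equals $\int_0^s\partial_Y^j\partial_s\psi(t,Y)\,dt$. For $j\le2$, integrating (7) gives (8).

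For $j\ge3$, the integrand vanishes when $|t|>2m$, since $\partial_s\psi$ is quadratic in $Y$ there. When $|t|\le2m$, (7) bounds it by $Cm^{2-j}\le C/m$. The integral is therefore at most $C$, which proves (8).

Each derivative of $\chi(x/\ell)$ brings a factor $1/\ell$. Hence (8) and Leibniz's rule give, on the whole space,
$$
\|(F_w-F_0)''\|\le C\ell,\qquad\|(F_w-F_0)^{(\beta)}\|\le C\sum_{i=0}^\beta\ell^{-i+\max(3-\beta+i,\,0)}\le C. \tag{9}
$$
The last inequality uses $\beta\ge3$. In addition, $\|F_0''\|\le CA\ell$ and $\|F_0^{(\beta)}\|\le CA\ell^{3-\beta}\le CA$. Once $A$ is fixed, this gives the upper bounds in item 1.

**Step 3: convexity.** Differentiating $v$ gives
$$
\partial_sv=(1-\Theta)+\Theta\frac Q\ell+\frac{\Theta'}m\operatorname{sign}(s)\,(v_{\rm out}-v_{\rm in}).
$$
Where $\Theta'\ne0$, we have $m\le|s|\le2m$, and in particular $m\le2\ell$. Since $2m\le2+\|Y\|^2$ and $0\le9-\omega\le36\|Y\|^2$, at such points
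$$
\operatorname{sign}(s)\,(v_{\rm out}-v_{\rm in})\ge Q-2m-(9-\omega)\ge Q/2 .
$$
As $Q\ge4m^2$, we obtain
$$
\partial_sv\ge\frac1\ell\Big[(1-\Theta)+(\Theta+\Theta')m^2\Big]\ge\frac1\ell. \tag{10}
$$
Next,
$$
\nabla_Yv=-(1-\Theta)\nabla\omega+\Theta\operatorname{sign}(s)\Big(1+\frac{|s|}\ell\Big)\nabla Q-\Theta'\frac{|s|Y}{m^3}(v_{\rm out}-v_{\rm in}).
$$
Here $\|\nabla\omega\|\le C$ and $\|\nabla Q\|\le Cm$. Where $\Theta'\neq0$, we also have $|v_{\rm out}-v_{\rm in}|\le Cm^2$. Thus
$$\|\nabla_Yv\|\le C\big[(1-\Theta)+(\Theta+\Theta')m\big].$$
Since $\Theta$ and $\Theta'$ are bounded, comparison with (10) yields
$$
\|\nabla_Yv\|^2\le C\ell\,\partial_sv. \tag{11}
$$

Consider the Hessian of $u+\frac\Lambda2\|Y\|^2$ in a direction $(a,\xi)$ of the $(s,Y)$ space. By (8), it is at least
$$
a^2\partial_sv+2a\,\xi^\top\nabla_Yv+(\Lambda-C\ell)\|\xi\|^2
\ge\frac{a^2}2\partial_sv+\Big(\Lambda-C\ell-\frac{2\|\nabla_Yv\|^2}{\partial_sv}\Big)\|\xi\|^2 .
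$$
By (10) and (11), for $A$ large enough this is at least
$$\frac{a^2}{2\ell}+\frac\Lambda2\|\xi\|^2\ge\frac1{2\ell}\big(a^2+\Lambda\|\xi\|^2\big).$$

On $\|x\|<\ell$, identity (6) gives $F_w=u+\frac\Lambda2\|Y\|^2+\Lambda\ell^2\eta(x/\ell)$, and the last term is convex. By (6) again, $a^2+\Lambda\|\xi\|^2$ is at least the squared length of the corresponding direction in the $(x,y)$ space. So $F_w''\succcurlyeq\frac1{2\ell}I$ on this region.

On $\|x\|\ge\ell$, we have $F_0''\succcurlyeq\Lambda I$. By (9), $F_w''\succcurlyeq(A-C)\ell I\succcurlyeq I$ for $A$ large enough. We fix such an $A$, which completes item 1.

**Step 4: the remaining properties.** At a point as in item 2,
$$\frac{\|x-sw\|^2}\Lambda=\frac{\|x\|^2-s^2}\Lambda\ge s^2 .$$
Hence $|s|<m$ and $\|Y\|^2>1/2$. These conditions are open, and they imply that $v(t,Y)=t$ for $|t|\le|s|$. So $\psi=0$ near the point, which proves item 2.

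For $s\le0$, both profiles are nonpositive, so $u\ge0$. Then $F_w\ge\frac12\|x\|^2-\frac12s^2\ge0$, which proves item 3.

Now take $Y=0$ and $0\le s\le\ell$. We have $v_{\rm out}\le-9+8=-1$, and $v_{\rm in}\le-7$ wherever $\Theta<1$. Therefore $F_w(\ell w/2,0)=u(\ell/2,0)\le-\ell/2$. The minimizer is unique and $F_w$ is even in $y$, so the minimizer has $y=0$. It satisfies $\|x\|\le2\ell$, because $F_w=F_0\ge0$ for larger $\|x\|$. This proves item 4. ∎

### D.3. Proof of Proposition 7

With the constants of Lemma 9, set
$$
\tau=\frac{M\rho^\beta}{C_1},\qquad
\ell=\min\Big\{\frac{L\rho^2}{C_1\tau},\ \frac Br,\ \frac\tau{2\mu\rho^2},\ \frac d{48A\log N}\Big\}.
$$
Comparing terms with (1) shows that $\mathcal E_N\le\mathcal E_\infty+C\tau\ell$. By Proposition 6, it is thus enough to prove a lower bound $c\tau\ell$.

If $\ell<1$, then $\tau\ell$ is at most a constant times each of $Mr^\beta$, $Lr^2$ and $M^2r^{2\beta-2}/\mu$. Proposition 6 then already gives the claim. We now assume that $\ell\ge1$, which forces $d\ge2$.

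Let $d_1=\lfloor d/2\rfloor\ge d/3$ and $d_2=d-d_1$, and write $z=(z',z'')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Define
$$
f_w(z)=\tau F_w\Big(\frac{z'}\rho,\ \frac{z''-(\Delta/2,\dots,\Delta/2)}\rho\Big),
$$
and define $f_0$ from $F_0$ in the same way. By item 1 and the choice of $\tau$ and $\ell$, the function $f_w$ satisfies the derivative bounds of $\mathcal F$. By item 4, its minimizer has norm at most $2\ell\rho+r/2\le\ell r\le B$. So $f_w\in\mathcal F$. At every grid point, the second argument of $F_w$ has norm at least $\Delta\sqrt{d_2}/(2\rho)\ge1$.

Fix the random seed of the algorithm and run it on $f_0$. This produces at most $N$ queries and an output $\hat z$, none of which depends on $w$. Now draw $w$ uniformly from $\{\pm d_1^{-1/2}\}^{d_1}$. By Hoeffding's inequality, the probability that some query $z$ has $(w^\top z')^2>\|z'\|^2/(\Lambda+1)$ is at most
$$
2N\exp\Big(-\frac{d_1}{2(\Lambda+1)}\Big)\le2N\exp\Big(-\frac d{12A\ell}\Big)\le2N^{-3}\le\frac14 .
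$$
Outside this event, item 2 shows that the run on $f_w$ is identical to the run on $f_0$, so it also returns $\hat z$.

By symmetry, $w^\top\hat z'\le0$ with probability at least $1/2$. Items 3 and 4 then show that, with probability at least $1/4$, the output on $f_w$ is suboptimal by at least $\tau\ell/2$. Averaging over the seed, we find a vector $w$ for which the error on $f_w$ is at least $\tau\ell/8$. ∎
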